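\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,times,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\F}{\mathcal F}
\newcommand{\V}{\mathcal V}
\newcommand{\G}{\mathcal G}
\newcommand{\qm}{q_{\max}}
\newcommand{\dd}{\mathrm d}

\title{\LARGE \bf Exact Equilibrium Learning with Averaged Payoff Estimates in Task Allocation Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider mean-field task allocation games in which agents revise their strategies using estimated payoffs. For $\delta$-passive learning rules, the long-run distance to equilibrium is known to vanish as the revision rate tends to zero. We prove exact global convergence at every constant rate below an explicit positive bound, for Lipschitz Nash stationary rules that need not be passive. The estimates must be averages of past payoffs whose ages have an exponential moment, as in leader--follower consensus. We also require that agents can switch directly to a best strategy, or that their estimates do not depend on their own strategies. For concave product-form games with at least three tasks, which include the trash collection model, and a common time-invariant averaging filter, we find the exact largest rate at which all rules of a given gain converge. For general consistent estimators, we prove exact convergence under vanishing, non-integrable rates.
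\end{abstract}

\section{Introduction}
Population games describe many agents who choose among finitely many strategies and reconsider their choices at random times \cite{sandholm}. In the task allocation games of \cite{pzl,pb}, motivated by multi-robot systems, each strategy is a task. Its payoff is the backlog of that task, which grows as jobs arrive and shrinks as agents work. If only a few agents can measure the backlogs, the others must act on estimates relayed over a network. These estimates lag behind the truth, and the population may oscillate.

Park \cite{park} formulated this problem and showed that slow revision reduces the oscillation. The main theorem of \cite{park} concerns consistent estimators and learning rules that are Lipschitz, Nash stationary, and $\delta$-passive \cite{fox,pms}. It states that the backlogs $q_\lambda$ and the population state $x_\lambda$ under a constant revision rate $\lambda$ satisfy
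\begin{equation}\label{eq:old}
\lim_{\lambda\to0}\limsup_{t\to\infty}\big(\|q_\lambda(t)-q^*\|_2+\|x_\lambda(t)-x^*\|_2\big)=0,
\end{equation}
where $(q^*,x^*)$ is the equilibrium. This leaves open whether the equilibrium is reached at any positive rate, how small the rate must be, and whether passivity is needed.

The closest later work known to us is \cite{bezerra}. It gives a finite-horizon robustness bound in finite populations for a regularized rule that is tuned using $x^*$. In contractive games, convergence despite delays has been obtained by decreasing the revision rate \cite{tuning} and by regularizing the rule \cite{kld}. All three works rely on passivity. A slow-revision limit similar to \eqref{eq:old} appears for traffic networks in \cite{como}.

Closer in spirit is the work of Fischer and V\"ocking \cite{fv}. For static routing games, they show that smooth better-response policies converge if information is refreshed often enough. Our notion of gain resembles their smoothness condition. Their proof uses a potential function, whereas our payoffs are dynamic and our rules may move agents to worse strategies.

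We replace storage and potential functions by a maximum principle for the largest backlog. It adapts the link between positive solutions of delay equations and real characteristic roots \cite{gl,philos}. Our contributions are the following.
\begin{itemize}
\item Suppose that estimates average past payoffs whose ages have an exponential moment, and that either the rule can switch directly to a best strategy or estimates are independent of an agent's own strategy. We prove exact global convergence below an explicit positive rate, without passivity (Theorem~\ref{thm:main}). For the Smith rule with consensus estimation at such a constant rate, convergence is exponential (Proposition~\ref{prop:exp}).
\item With at least three tasks and a common averaging filter of finite mean age, we construct a Nash stationary rule with a periodic orbit at every rate above an explicit threshold (Theorem~\ref{thm:converse}). The two bounds coincide in concave product-form games (Corollary~\ref{cor:sharp}).
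\item For the general estimators of \cite{park}, we prove exact convergence under vanishing, non-integrable rates. We also obtain \eqref{eq:old} without passivity, under the uniform consistency property used in its original proof (Theorem~\ref{thm:general}).
\end{itemize}

Section~\ref{sec:model} sets up the model, Section~\ref{sec:results} states the results, and Section~\ref{sec:examples} evaluates the threshold in examples. The longer proofs are in the Appendix.

\section{Preliminaries and Problem Description}\label{sec:model}
We use the infinite-population model of \cite{park} with $n\ge2$ tasks. The game state $q(t)\in\mathbb Q=[0,\qm]^n$ lists the backlogs and is also the payoff vector. The population state $x(t)$ lies in the simplex $\mathbb X=\{x\in\mathbb R^n_+:\sum_ix_i=1\}$. We write $[s]_+=\max\{s,0\}$, and $C$ denotes a constant whose value may change.

\subsection{Task Allocation Game Model}
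Jobs arrive at rates $w_i>0$, and
\begin{equation}\label{eq:game}
\dot q_i=\begin{cases}
w_i-\F_i(q_i,x_i),& q_i<\qm,\\
\min\{0,\,w_i-\F_i(q_i,x_i)\},& q_i=\qm.
\end{cases}
\end{equation}
Solutions are absolutely continuous, and $\dot q$ always means the right-hand side of \eqref{eq:game}.

\begin{assumption}\label{as:F}
Each $\F_i:[0,\qm]\times\mathbb R_+\to\mathbb R_+$ is continuous, and continuously differentiable where $x_i>0$. Both partial derivatives are positive for $q_i,x_i>0$. Moreover, $\F_i(0,x_i)=0$, $\F_i(q_i,0)<w_i$, and $\F_i(q_i,x_i)\to\infty$ as $x_i\to\infty$ for $q_i>0$.
\end{assumption}

The inequality $\F_i(q_i,0)<w_i$ says that an unattended task accumulates jobs. It makes explicit a property used in \cite{park}: for each level $M\in(0,\qm]$ there is a unique share $\chi_i(M)>0$ with $\F_i(M,\chi_i(M))=w_i$. The function $\chi_i$ has a continuous negative derivative and tends to infinity as $M\to0$.

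\begin{assumption}\label{as:eq}
$\sum_i\chi_i(\qm)<1$.
\end{assumption}

This is equivalent to the existence of an unsaturated equilibrium, as assumed in \cite{park}. The equilibrium is $q_i^*=\bar q$, $x_i^*=\chi_i(\bar q)$, where $\bar q<\qm$ solves $\sum_i\chi_i(\bar q)=1$.

Let $g_i(x_i)=\chi_i^{-1}(x_i)$ for $x_i\ge\chi_i(\qm)$, and $g_i(x_i)=\qm$ otherwise. This stationary backlog is nonincreasing and Lipschitz on $[0,1]$, and $g_i(x_i)\ge M$ if and only if $x_i\le\chi_i(M)$. We write $\G(x)=(g_i(x_i))_{i=1}^n$ and
\begin{align*}
a_i(M)&=\partial_{q_i}\F_i(M,\chi_i(M)),\\
b_i(M)&=\chi_i(M)\,\partial_{x_i}\F_i(M,\chi_i(M)).
\end{align*}

\begin{example}\label{ex:product}
We call the game \emph{concave product-form} if $\F_i(q_i,x_i)=f_i(q_i)x_i^{\beta_i}$, where $\beta_i>0$ and $f_i$ is concave and continuously differentiable with $f_i(0)=0$ and $f_i'>0$. The trash collection model of \cite{pzl,park} is the case $f_i(q_i)=R_i\tanh(\alpha_iq_i/2)$.
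\end{example}

\subsection{Learning Rule and Evolutionary Dynamics Model}
Each agent has a Poisson alarm clock whose rate $\lambda(t)$ is positive, bounded, and measurable. When the clock rings, an agent who believes the payoffs to be $p$ moves from $j$ to $i\ne j$ with probability $\rho_{ji}(p)$. We set $\rho_{jj}=0$ and
\[
\V_i(p,x)=\textstyle\sum_j\big(x_j\rho_{ji}(p)-x_i\rho_{ij}(p)\big).
\]

\begin{assumption}\label{as:rule}
The maps $\rho_{ji}:\mathbb R^n\to\mathbb R_+$ are Lipschitz, and $\sum_i\rho_{ji}\le1$ on $\mathbb Q$. The rule is \emph{Nash stationary}: for $p\in\mathbb Q$ and $x\in\mathbb X$, $\V(p,x)=0$ if and only if $x$ is supported on $\arg\max_lp_l$.
\end{assumption}

Let $\Delta_j(p)=\max_lp_l-p_j$. The rule has \emph{gain at most $c$}, where $c>0$, if
\begin{equation}\label{eq:gain}
\textstyle\sum_i\rho_{ji}(p)\le c\,\Delta_j(p)\quad\text{for all $j$ and $p\in\mathbb Q$}.
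\end{equation}
Every rule satisfying Assumption~\ref{as:rule} has finite gain. Indeed, Nash stationarity at the $j$th vertex of $\mathbb X$ shows that the left side vanishes once $p_j$ is raised to $\max_lp_l$, and Lipschitz continuity gives \eqref{eq:gain}.

We call the rule \emph{direct} if, for $p\in\mathbb Q$, $\Delta_j(p)>0$ implies $\rho_{ji}(p)>0$ for some $i\in\arg\max_lp_l$.

\begin{example}\label{ex:rules}
For small $\varrho>0$, the Smith rule $\rho_{ji}=\varrho[p_i-p_j]_+$ \cite{smith} satisfies Assumption~\ref{as:rule}, is direct, and has gain at most $(n-1)\varrho$. The same holds for $\rho_{ji}=\varrho\Delta_j(p)$, under which a dissatisfied agent picks another task at random. For $n\ge3$ the second rule is not $\delta$-passive in the sense of \cite{park}, which requires $\V(\cdot,x)$ to be a gradient. If $x_3=1$ and $p_1$ is the unique largest payoff, then $\partial\V_2/\partial p_1=\varrho$ while $\partial\V_1/\partial p_2=0$.
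\end{example}

Agent $k$ acts on an estimate $\hat q^{(k)}(t)$ of $q(t)$. The estimates are measurable and lie in a fixed bounded set. Let $r_{ji}(t)$ be the average of $\rho_{ji}(\hat q^{(k)}(t))$ over the agents currently using $j$. The evolutionary dynamics model (EDM) of \cite{park} is
\begin{equation}\label{eq:edm}
\dot x_i=\lambda(t)\textstyle\sum_j\big(x_jr_{ji}(t)-x_ir_{ij}(t)\big).
\end{equation}
The average has two properties that we use. First, the row $(r_{ji}(t))_i$ lies in the closed convex hull of the rows $(\rho_{ji}(\hat q^{(k)}(t)))_i$. Second, if $\epsilon(t)$ is the population average of $\|\hat q^{(k)}(t)-q(t)\|_2$, then
\begin{equation}\label{eq:xi}
\dot x=\lambda(t)\big(\V(q,x)+\xi(t)\big),\qquad\|\xi(t)\|_2\le C\epsilon(t).
\end{equation}

\subsection{Payoff Vector Estimation}
Our main theorem concerns estimators that average past values.

\begin{assumption}\label{as:avg}
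There are probability measures $\nu^{(k)}_{i,t}$ on $[0,t]$ such that the averages
\[
\tilde q_i^{(k)}(t)=\int q_i(t-s)\,\nu^{(k)}_{i,t}(\dd s)
\]
satisfy $\epsilon_0(t):=\sup_k\|\hat q^{(k)}(t)-\tilde q^{(k)}(t)\|_2\to0$. Moreover,
\[
K(\mu):=\sup_{k,i,t}\int e^{\mu s}\,\nu^{(k)}_{i,t}(\dd s)
\]
is finite for some $\mu>0$.
\end{assumption}

The measure $\nu^{(k)}_{i,t}$ describes the age of the information that agent $k$ has about task $i$. By Markov's inequality,
\begin{equation}\label{eq:tight}
\nu^{(k)}_{i,t}\big((D,\infty)\big)\le K(\mu)e^{-\mu D}.
\end{equation}

\begin{assumption}\label{as:mix}
The rule is direct, or the estimates are \emph{strategy-independent}. The latter means that the agents are indexed by a probability space and $x(t)$ is the mean over $k$ of distributions $x^{(k)}(t)\in\mathbb X$ obeying $\dot x^{(k)}=\lambda(t)\V(\hat q^{(k)},x^{(k)})$.
\end{assumption}

The second alternative is the mean-field model of agents whose information does not depend on their own choices. It includes the case of one estimate shared by all agents.

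\begin{example}\label{ex:consensus}
In the consensus scheme simulated in \cite{park}, estimates are updated at integer times. Leaders measure $q$, and every other agent averages its neighbors' previous estimates. Let $H$ be the time that a random walk from $k$, following the communication links backward in time, takes to reach a leader. Unrolling the recursion shows that $\hat q^{(k)}(t)$ is the expectation of $q(\lfloor t\rfloor-H)$, with an initial estimate in its place when $H\ge\lfloor t\rfloor$.

Suppose that, from any agent and time, the walk reaches a leader within $d$ steps with probability at least $\pi>0$. This holds on every fixed, finite, strongly connected graph with a leader. Then Assumption~\ref{as:avg} holds, $\epsilon_0$ decays exponentially, and
\begin{equation}\label{eq:consensus}
K(\mu)\le\frac{\pi e^{\mu(d+1)}}{1-(1-\pi)e^{\mu d}}
\end{equation}
whenever the denominator is positive.
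\end{example}

\begin{example}\label{ex:filter}
Under a \emph{common filter}, every agent uses $\hat q(t)=\int q(t-s)\,\nu(\dd s)$ for one probability measure $\nu$ on $\mathbb R_+$. The values $q(t)\in\mathbb Q$ for $t<0$ are initial data. Here we set $K(\mu)=\int e^{\mu s}\nu(\dd s)$. If this is finite for some $\mu>0$, moving the mass beyond $t$ to age zero verifies Assumption~\ref{as:avg} with the same $K$. Assumption~\ref{as:mix} holds for every rule.
\end{example}

\section{Convergence Analysis and Revision Rate Selection}\label{sec:results}

\subsection{Convergence to Equilibrium State}
Fix a gain bound $c$. We call $\bar\lambda>0$ \emph{admissible} if, for every $i$ and $M\in[\bar q,\qm]$, there is $\mu>0$ such that $\theta=\bar\lambda cK(\mu)/\mu$ is finite and
\begin{equation}\label{eq:adm}
\F_i\big(M-u,\chi_i(M)e^{\theta u}\big)\le w_i-\mu u,\quad 0\le u\le M.
\end{equation}

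\begin{lemma}\label{lem:adm}
Under Assumptions~\ref{as:F}, \ref{as:eq}, and \ref{as:avg}, there are $a,b>0$, depending only on the game, such that
\[
\bar\lambda=\frac{\mu}{cK(\mu)}\min\Big\{\frac{a-\mu}{b},\frac1{\qm}\Big\}
\]
is admissible for every $\mu\in(0,a)$ with $K(\mu)<\infty$.
\end{lemma}
\begin{proof}
The quotient $(w_i-\F_i(M-u,\chi_i(M)))/u$ extends to a positive continuous function on the compact set where $\bar q\le M\le\qm$ and $0\le u\le M$. Let $a$ be its minimum over this set and over $i$. Let $b$ be the maximum of $x_i\partial_{x_i}\F_i$ over $[0,\qm]\times[\chi_i(\qm),e]$ and over $i$. Since $\theta u\le1$ and $\chi_i(M)\le1$, the left side of \eqref{eq:adm} is at most $w_i-au+b\theta u\le w_i-\mu u$.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:F}--\ref{as:mix} hold, let the rule have gain at most $c$, and let $\bar\lambda$ be admissible. If $\lambda(t)\le\bar\lambda$ for all large $t$ and $\int_0^\infty\lambda(t)\,\dd t=\infty$, then every solution of \eqref{eq:game} and \eqref{eq:edm} satisfies
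\[
\lim_{t\to\infty}\big(\|q(t)-q^*\|_2+\|x(t)-x^*\|_2\big)=0.
\]
In particular, this holds at every constant rate in $(0,\bar\lambda]$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Its idea is that, by \eqref{eq:gain}, a task loses agents only in proportion to its perceived distance from the largest backlog. Under \eqref{eq:adm} this braking is strong enough, despite the lag, to stop a task from climbing to the long-run maximum. A task found at that level must therefore have been there for a long time. But then it would have attracted the agents of all tasks with smaller backlogs.

If the rule responds at least linearly to payoff differences, we also obtain a convergence rate. Both rules of Example~\ref{ex:rules} qualify. The proof is in Appendix~\ref{app:exp}.

\begin{proposition}\label{prop:exp}
In Theorem~\ref{thm:main}, suppose also that $\lambda$ is constant, $\epsilon_0$ decays exponentially, and $\rho_{ji}(p)\ge\varrho[p_i-p_j]_+$ on $\mathbb Q$ for some $\varrho>0$. Then every solution converges exponentially fast.
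\end{proposition}

\subsection{Largest Revision Rate}
With the convention $1/\infty=0$, define
\begin{equation}\label{eq:star}
\lambda^*=\min_i\inf_{\bar q\le M\le\qm}\ \sup_{0<\mu<a_i(M)}\frac{\mu\,(a_i(M)-\mu)}{c\,b_i(M)K(\mu)}.
\end{equation}

\begin{theorem}\label{thm:converse}
Let $n\ge3$ and let Assumptions~\ref{as:F} and \ref{as:eq} hold. Suppose that the agents use a common filter $\nu$ with finite mean. For every constant $\lambda>\lambda^*$, there is a direct rule of gain at most $c$, satisfying Assumption~\ref{as:rule}, for which \eqref{eq:game} and \eqref{eq:edm} have a nonconstant periodic solution.
\end{theorem}

The proof is in Appendix~\ref{app:converse}. If $\nu$ has finite mean but no exponential moment, then $\lambda^*=0$. Such a filter is still consistent in the sense of \eqref{eq:cons} below. Thus the moment condition in Assumption~\ref{as:avg} cannot be dropped from a guarantee that covers all rules of a given gain.

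\begin{corollary}\label{cor:sharp}
Consider a concave product-form game satisfying Assumption~\ref{as:eq}, and put $a_i=w_if_i'(\qm)/f_i(\qm)$. Then
\begin{equation}\label{eq:product}
\lambda^*=\min_i\sup_{0<\mu<a_i}\frac{\mu(a_i-\mu)}{c\,\beta_iw_iK(\mu)},
\end{equation}
and $\lambda^*$ is admissible under Assumption~\ref{as:avg}.

Suppose that $n\ge3$, the agents use a common filter with finite mean, and $\lambda>0$ is constant. Then all solutions converge to $(q^*,x^*)$, for all rules of gain at most $c$ satisfying Assumption~\ref{as:rule}, if and only if $\lambda\le\lambda^*$.
\end{corollary}
\begin{proof}
Here $b_i(M)=\beta_iw_i$, and $a_i(M)=w_if_i'(M)/f_i(M)$ decreases in $M$. This gives \eqref{eq:product}. Under Assumption~\ref{as:avg} each supremum is positive, and it is attained because $K\ge1$ is lower semicontinuous.

Fix $i$ and $M$, and let $\mu$ attain the $i$th supremum. Put $s=f_i'(M)/f_i(M)$ and $\vartheta=\beta_i\lambda^*cK(\mu)/\mu$. Then $0<\vartheta\le s-\mu/w_i$. By concavity, the left side of \eqref{eq:adm} is at most $w_i(1-su)e^{\vartheta u}$. This function equals $w_i$ at $u=0$, and its derivative for $u\ge0$ is
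\[
w_ie^{\vartheta u}(\vartheta-s-s\vartheta u)\le w_i(\vartheta-s)\le-\mu.
\]
Hence $\lambda^*$ is admissible. The last claim follows from Theorems~\ref{thm:main} and \ref{thm:converse}.
\end{proof}

\subsection{Revision Rate Update for General Estimators}
The estimators of \cite{park} need not average past values. They are only required to be bounded and \emph{consistent}, which in terms of the average error reads
\begin{equation}\label{eq:cons}
\|\dot q(t)\|_2\to0\implies\epsilon(t)\to0.
\end{equation}
The proof of \eqref{eq:old} in \cite{park} applies this property in a uniform form:
\begin{equation}\label{eq:unif}
\limsup_{t\to\infty}\epsilon(t)\le\psi\Big(\limsup_{t\to\infty}\|\dot q(t)\|_2\Big),
\end{equation}
where $\psi$ is a fixed nondecreasing function with $\psi(s)\to0$ as $s\to0$. The next theorem, proved in Appendix~\ref{app:general}, needs neither passivity nor Assumptions~\ref{as:avg} and \ref{as:mix}.

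\begin{theorem}\label{thm:general}
Let Assumptions~\ref{as:F}--\ref{as:rule} hold.
\begin{enumerate}
\item If \eqref{eq:cons} holds, $\lambda(t)\to0$, and $\int_0^\infty\lambda(t)\,\dd t=\infty$, then every solution converges to $(q^*,x^*)$.
\item If \eqref{eq:unif} holds, then \eqref{eq:old} holds, uniformly over solutions.
\end{enumerate}
\end{theorem}

The update proposed in \cite{park} sets $\lambda_{m+1}=\gamma\lambda_m$, with $\gamma\in(0,1)$, when a test on the storage function succeeds and at least $\tau/\lambda_m$ time units have passed. The waiting time ensures $\int_0^\infty\lambda=\infty$. Theorem~\ref{thm:general} therefore gives convergence whenever infinitely many updates occur. One may also omit the test and update every $\tau/\lambda_m$ time units. Under Assumptions~\ref{as:avg} and \ref{as:mix}, Theorem~\ref{thm:main} shows that finitely many updates suffice.

\section{Examples}\label{sec:examples}
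We evaluate \eqref{eq:product} in closed form. With exact payoffs, $K\equiv1$ and $\lambda^*=\min_ia_i^2/(4c\beta_iw_i)$. With a common delay $d$, we have $K(\mu)=e^{\mu d}$, and the $i$th supremum is attained at
\[
\mu=\frac{2a_i}{2+a_id+\sqrt{4+a_i^2d^2}}.
\]
Hence $\lambda^*\sim\min_ia_i/(ec\beta_iw_id)$ as $d\to\infty$. For consensus estimation, substituting \eqref{eq:consensus} into \eqref{eq:product} gives an admissible rate in terms of the time needed to reach a leader.

The size of the threshold depends strongly on $f_i$. For linear $f_i$, $\beta_i=1$, $c=1/\qm$, and exact payoffs, it is $\min_iw_i/(4\qm)$. In the trash collection model $a_i=w_i\alpha_i/\sinh(\alpha_i\qm)$. The values $\alpha_i=0.036$, $\beta_i=0.91$, $w=(0.5,1,2)$, and $c=1/200$ from the simulations in \cite{park} give, with exact payoffs,
\[
\lambda^*\approx0.0356/\sinh^2(0.036\,\qm).
\]
This is far below the rates simulated there. The threshold is a worst case over rules and initial conditions, and a particular rule such as Smith's may tolerate much faster revision. The rule constructed in Theorem~\ref{thm:converse} need not be $\delta$-passive.

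\section{Conclusion}
Under Assumptions~\ref{as:F}--\ref{as:mix}, agents who act on averaged past payoffs learn the equilibrium exactly at a fixed positive revision rate, whether or not their rule is passive. For concave product-form games with at least three tasks and a common filter of finite mean, we determined the largest rate that works for all rules of a given gain. The largest rate for the Smith rule alone, and the corresponding questions in finite populations, are not settled here.

\appendix
\subsection{Tracking and Absorption}
\begin{lemma}\label{lem:track}
Let Assumptions~\ref{as:F}--\ref{as:rule} hold and let $\delta>0$.
\begin{enumerate}
\item There is $D$ with the following property for all $i$ and $y\in[0,1]$. If $x_i\ge y$ on $[t-D,t]$, then $q_i(t)\le g_i(y)+\delta$. If $x_i\le y$ on $[t-D,t]$, then $q_i(t)\ge g_i(y)-\delta$.
\item There is $\lambda_0>0$ such that, if $\lambda(t)\le\lambda_0$ for all large $t$, then $\|\dot q\|_2+\|q-\G(x)\|_2\le\delta$ for all large $t$.
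\end{enumerate}
\end{lemma}
\begin{proof}
1) Where $|s-g_i(y)|\ge\delta$, the difference $\F_i(s,y)-w_i$ has the sign of $s-g_i(y)$. By compactness, its magnitude there is at least some $\gamma>0$. Since $\F_i$ increases in $x_i$, we may take $D=\qm/\gamma$.

2) Since $\|\dot x\|_2\le C\lambda$, the bound on $q-\G(x)$ follows from part 1 and the continuity of $g_i$. Next fix $\gamma>0$ and $D>\qm/\gamma$. For small $\lambda_0$ and large $t$, we have $|\F_i(\cdot,x_i(s))-\F_i(\cdot,x_i(t))|\le\gamma$ for $s\in[t-D,t]$. If $\dot q_i(t)>2\gamma$, then throughout this interval the velocity exceeds $\gamma$ at every state at or below $q_i(t)$. Going backward gives $q_i(t-D)<0$, which is impossible. Likewise, $\dot q_i(t)<-2\gamma$ would give $q_i(t-D)>\qm$. So $|\dot q_i(t)|\le2\gamma$.
\end{proof}

For a nonempty proper subset $I$ of the tasks and $0\le M'<M\le\qm$, let
\[
\mathbb P=\{p\in\mathbb Q: p_i=M\ (i\in I),\ p_j\le M'\ (j\notin I)\}.
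\]

\begin{lemma}\label{lem:absorb}
Let Assumptions~\ref{as:rule} and \ref{as:mix} hold. For every $\delta>0$ there are $L,\eta>0$ with the following property. If $\int_{t_0}^{t_1}\lambda=L$ and all estimates are within $\eta$ of $\mathbb P$ on $[t_0,t_1]$, then $\sum_{j\notin I}x_j(t_1)\le\delta$.
\end{lemma}
\begin{proof}
Change time so that $\lambda\equiv1$ and $t_0=0$. By \eqref{eq:gain}, no mass leaves a strategy in $I$ when $p\in\mathbb P$.

If the rule is direct, compactness gives $\sum_{i\in I}\rho_{ji}\ge\gamma>0$ on $\mathbb P$ for all $j\notin I$. Then $\sigma=\sum_{j\notin I}x_j$ obeys $\dot\sigma\le-\gamma\sigma+C\eta$, which proves the claim.

In the strategy-independent case we treat each $k$ separately. Since $\eta$ may depend on $L$, Gr\"onwall's inequality lets us replace the estimate by its projection onto $\mathbb P$. So consider $\dot x=\V(p(t),x)$ with $p(t)\in\mathbb P$ measurable. We use a spreading argument familiar from consensus theory \cite{moreau}.

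For every nonempty $J$ disjoint from $I$, the sum $\sum_{j\in J,i\notin J}\rho_{ji}(p)$ is positive on $\mathbb P$. Otherwise the Markov chain with rates $\rho(p)$ would have a stationary distribution on $J$, contradicting Nash stationarity. Let $\gamma\in(0,1]$ bound all these sums from below, and put $\beta=\gamma/(en^2)$. As the row sums are at most one,
\[
\tfrac{\dd}{\dd t}(e^tx_i)\ge e^tx_j\rho_{ji}(p(t))\ge0\quad(j\ne i).
\]
Suppose $x_j(l)\ge\beta^l$ for all $j\in J$. Some $j\in J$ and $i\notin J$ satisfy $\int_l^{l+1}\rho_{ji}(p(t))\,\dd t\ge\gamma/n^2$. By the display, every strategy in $J\cup\{i\}$ has mass at least $\beta^{l+1}$ at time $l+1$. Starting from any vertex of $\mathbb X$, the set $I$ thus has mass at least $\beta^n$ at time $n$. By linearity, the mass outside $I$ shrinks by the factor $1-\beta^n$ every $n$ time units.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
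Fix a solution and put
\begin{align*}
M&=\max\big\{\bar q,\ \limsup_{t\to\infty}\max_iq_i(t)\big\},\\
\Lambda(t)&=\textstyle\int_0^t\min\{\lambda(s),\bar\lambda\}\,\dd s.
\end{align*}
Then $\Lambda(t)\to\infty$, and $\dot\Lambda=\lambda$ for large $t$. By \eqref{eq:tight}, $\limsup_t\sup_{k,l}\tilde q^{(k)}_l(t)\le M$. Together with \eqref{eq:gain} and $\epsilon_0\to0$, this gives
\begin{equation}\label{eq:out}
\textstyle\sum_jr_{ij}(t)\le c\sup_k\big(M-\tilde q_i^{(k)}(t)\big)+o(1)
\end{equation}
as $t\to\infty$. Also, by \eqref{eq:edm},
\begin{equation}\label{eq:back}
x_i(s)\le x_i(t)\exp\Big(\int_s^t\lambda\textstyle\sum_jr_{ij}\Big),\quad s\le t.
\end{equation}

For a sequence $t_m\to\infty$ and $L>0$, define the windows
\[
W_m(L)=\{t\in[0,t_m]:\Lambda(t_m)-\Lambda(t)\le L\}.
\]
Their left endpoints tend to infinity, and $\int_{W_m(L)}\lambda=L$ for large $m$. The following lemma is the maximum principle.

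\begin{lemma}\label{lem:max}
Suppose $x_i(t_m)\to y_i\le\chi_i(M)$. For every $L>0$, uniformly in $t\in W_m(L)$ and in $k$,
\[
q_i(t)\to M,\quad\tilde q_i^{(k)}(t)\to M,\quad x_i(t)\le y_i+o(1).
\]
\end{lemma}
\begin{proof}
Take $\mu$ and $\theta$ from \eqref{eq:adm} for this $i$ and $M$. Let $u=M-q_i$ and
\[
\phi_m(t)=e^{\mu(\Lambda(t_m)-\Lambda(t))/\bar\lambda},\qquad U_m=\max_{0\le t\le t_m}\frac{u(t)}{\phi_m(t)}.
\]
Since $\phi_m(t-s)\le e^{\mu s}\phi_m(t)$, we have for $t\le t_m$
\begin{equation}\label{eq:est}
M-\tilde q_i^{(k)}(t)\le K(\mu)[U_m]_+\phi_m(t).
\end{equation}

We claim that $[U_m]_+\to0$. Otherwise, pass to a subsequence with $U_m\ge U>0$, and let $s_m$ attain the maximum. Then $\phi_m(s_m)\le\qm/U$, so $s_m\in W_m(L_0)$ for a fixed $L_0$. By \eqref{eq:out} and \eqref{eq:est},
\begin{align*}
\int_{s_m}^{t_m}\lambda\sum_jr_{ij}&\le\theta U_m\big(\phi_m(s_m)-1\big)+o(1)\\
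&\le\theta u(s_m)-\theta U+o(1).
\end{align*}
Hence \eqref{eq:back} gives $x_i(s_m)<\chi_i(M)e^{\theta u(s_m)}$ for large $m$.

We have $q_i(t)>0$ for $t>0$, because $\F_i(0,\cdot)=0$. So $0<q_i(s_m)<M\le\qm$, and $u$ is continuously differentiable near $s_m$. Strict monotonicity in $x_i$ and \eqref{eq:adm} yield
\[
\dot u(s_m)=\F_i(q_i(s_m),x_i(s_m))-w_i<-\mu u(s_m).
\]
Near $s_m$, the derivative of $u/\phi_m$ is then almost everywhere at most $(\dot u+\mu u)/\phi_m<0$. So $u/\phi_m$ is larger just before $s_m$. This contradiction proves the claim.

On $W_m(L)$ we have $\phi_m\le e^{\mu L/\bar\lambda}$. The claim and \eqref{eq:est} show that $q_i$ and $\tilde q_i^{(k)}$ are at least $M-o(1)$ there. They are at most $M+o(1)$ by the choice of $M$. Finally, \eqref{eq:out} and \eqref{eq:back} give the bound on $x_i$.
\end{proof}

Let $\Omega$ be the compact set of limit points of $x(t)$ as $t\to\infty$, and write $I(y)=\{i:y_i\le\chi_i(M)\}$. We finish in two parts.

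\emph{Part 1: $M=\bar q$.} Suppose $M>\bar q$. If $I(y)$ were empty for all $y\in\Omega$, then $\liminf_tx_i>\chi_i(M)$ for all $i$. Lemma~\ref{lem:track} would give $\limsup_t\max_iq_i<M$, which is false. Choose $y\in\Omega$ such that $I=I(y)$ has the largest cardinality, and take $t_m\to\infty$ with $x(t_m)\to y$. The set $I$ is nonempty. It is proper because $\sum_i\chi_i(M)<1$.

On the compact set $\Omega_I=\{y'\in\Omega:I(y')\supseteq I\}$, maximality forces $I(y')=I$. So there is $\delta>0$ such that $y_j'\ge\chi_j(M)+2\delta$ for $y'\in\Omega_I$ and $j\notin I$. By Lemma~\ref{lem:max}, every limit point of a sequence $x(s_m)$ with $s_m\in W_m(L)$ lies in $\Omega_I$. Thus, for every $L$ and all large $m$,
\[
x_j\ge\chi_j(M)+\delta\quad\text{on }W_m(L),\quad j\notin I.
\]

Put $M'=\max_{j\notin I}g_j(\chi_j(M)+\delta)<M$. For fixed $D$ and large $m$, $t\in W_m(L)$ implies $[t-D,t]\subset W_m(L+\bar\lambda D)$. Lemma~\ref{lem:track} therefore gives $q_j\le M'+o(1)$ on $W_m(L)$, for every $L$ and $j\notin I$. The same inclusion and \eqref{eq:tight} give this bound for $\tilde q_j^{(k)}$, uniformly in $k$.

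Combining this with Lemma~\ref{lem:max} and $\epsilon_0\to0$, all estimates approach $\mathbb P$ uniformly on $W_m(L)$, for every $L$. Lemma~\ref{lem:absorb} now gives $y_j=0$ for $j\notin I$. This contradicts $y_j>\chi_j(M)$.

\emph{Part 2: convergence.} Suppose $x(t_m)\to y\ne x^*$ with $t_m\to\infty$. Then $y_i<x_i^*=\chi_i(M)$ for some $i$. By Lemma~\ref{lem:max}, $q_i\to\bar q<\qm$ uniformly on $[t_m-1,t_m]\subset W_m(\bar\lambda)$. On the same intervals,
\[
\dot q_i\ge w_i-\F_i(\bar q,y_i)-o(1),
\]
and $w_i-\F_i(\bar q,y_i)>0$. These statements are incompatible. Hence $x(t)\to x^*$, and Lemma~\ref{lem:track} gives $q(t)\to\G(x^*)=q^*$. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:exp}}\label{app:exp}
Let $E(t)=\|q(t)-q^*\|_2+\|x(t)-x^*\|_2$, which tends to zero by Theorem~\ref{thm:main}. Suppose that $E(t)e^{t/m}$ is unbounded for every integer $m\ge1$. Choose $t_m\ge m$ at which this function is at least one and is maximal over $[0,t_m]$. With $E_m=E(t_m)$, we have $E_m\ge e^{-t_m/m}$ and $E(t_m+t)\le E_me^{-t/m}$ for $-t_m\le t\le0$. Define
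\[
v_i^m(t)=\frac{\bar q-q_i(t_m+t)}{E_m},\quad\zeta_i^m(t)=\frac1{E_m}\log\frac{x_i(t_m+t)}{x_i^*}.
\]

Locally uniformly in $t\le0$, we have $\epsilon_0(t_m+t)/E_m\to0$. If $K(\mu)<\infty$ and $m>1/\mu$, then ages above $D$ contribute at most $K(\mu)e^{-(\mu-1/m)D}e^{-t/m}$ in magnitude to the rescaled average
\[
\tilde v_i^{m,k}(t)=\big(\bar q-\tilde q_i^{(k)}(t_m+t)\big)/E_m.
\]
By \eqref{eq:gain}, $r_{ji}(t_m+t)/E_m\le C+o(1)$ locally uniformly. A subsequence of $(v^m,\zeta^m)$ therefore converges locally uniformly on $(-\infty,0]$ to a bounded Lipschitz pair $(v,\zeta)$ that is nonzero at $t=0$.

Write $a_i=a_i(\bar q)$ and $b_i=b_i(\bar q)$. Let $\mu_i,\theta_i$ satisfy \eqref{eq:adm} at $M=\bar q$. Differentiating \eqref{eq:adm} at $u=0$ gives $b_i\theta_i\le a_i-\mu_i$. Put $\ell=\inf_{i,t}v_i(t)$, $u_i=v_i-\ell\ge0$, and $z_i=\zeta_i-a_i\ell/b_i$. Fix $D$ such that every age measure gives $[0,D]$ mass at least $1/2$, and set
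\[
\underline u_i(t)=\tfrac12\min_{[t-D,t]}u_i,\quad\overline u_i(t)=K(\mu_i)\sup_{s\ge0}e^{-\mu_is}u_i(t-s).
\]
Then $\underline u_i-o(1)\le\tilde v_i^{m,k}-\ell\le\overline u_i+o(1)$, uniformly in $k$ and locally uniformly in $t$. Pass to the limit in the integrated equations, using \eqref{eq:gain} for the outflow and the lower bound on $\rho_{ji}$ for the inflow. For $j\ne i$ we obtain
\begin{equation}\label{eq:limit}
\begin{aligned}
&\dot u_i=b_iz_i-a_iu_i,\\
&\dot z_i\ge-\lambda c\,\overline u_i+\lambda\varrho x_j^*[\underline u_j-\overline u_i]_+\quad\text{a.e.},\\
&\textstyle\sum_ix_i^*z_i=-\ell\sum_ix_i^*a_i/b_i.
\end{aligned}
\end{equation}

Every bounded Lipschitz solution of \eqref{eq:limit} on $(-\infty,0]$ with $u\ge0$ satisfies
\begin{equation}\label{eq:unique}
z_i(t_0)\le0\implies u_i=z_i=0\text{ on }(-\infty,t_0].
\end{equation}
Indeed, suppose that $U=\max_{t\le t_0}e^{\mu_i(t-t_0)}u_i(t)$ is positive, and let $s$ attain it. Integrating the second line of \eqref{eq:limit} over $[s,t_0]$ gives $z_i(s)\le\theta_i(u_i(s)-U)$. Then $\dot u_i(s)<-\mu_iu_i(s)$, contradicting maximality. So $u_i=0$ up to $t_0$, and the first line gives $z_i=0$. Note that $z_i\le0$ at every zero of $u_i$, since the left derivative of $u_i$ is nonpositive there.

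Choose $i$ and $s_l\le0$ with $u_i(s_l)\to0$. A subsequence of the translates $(u,z)(s_l+\cdot)$ converges to a solution of \eqref{eq:limit} with $u_i(0)=0$. For this solution, \eqref{eq:unique} gives $u_i\equiv z_i\equiv0$. The second line of \eqref{eq:limit} then forces every $u_j$ to have a zero. By \eqref{eq:unique}, all $z_j$ vanish in the remote past, and the third line gives $\ell=0$.

Return to the original $(u,z)$, which now equals $(v,\zeta)$. No $z_i(0)$ is negative, by \eqref{eq:unique}, and $\sum_ix_i^*z_i(0)=0$. Thus $z(0)=0$, and \eqref{eq:unique} gives $u(0)=0$. This contradicts $(v,\zeta)(0)\ne0$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:converse}}\label{app:converse}
We construct a periodic trajectory first and fit a rule to it afterwards. Task~1 will overshoot a level held by task~2, while task~3 supplies and absorbs agents.

Since $K\ge1$, the inner supremum in \eqref{eq:star} is continuous in $M$. After relabeling, it is less than $\lambda$ for $i=1$ and some $M\in(\bar q,\qm)$. For $j=1,2$, write $a_j=a_j(M)$, $b_j=b_j(M)$, and
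\[
h_j(t)=\int_{[0,t]}a_je^{-a_j(t-s)}\,\nu(\dd s),\quad t\ge0.
\]
Each $h_j$ is a probability density with finite mean, and is positive for large $t$. The transform $H(\mu)=\int e^{\mu t}h_1(t)\,\dd t$ equals $a_1K(\mu)/(a_1-\mu)$ for $\mu<a_1$ and is infinite otherwise. By the choice of $M$, there is $\kappa\in(0,\lambda cb_1/a_1)$ such that
\begin{equation}\label{eq:noroot}
\kappa H(\mu)>\mu\quad\text{for all }\mu\ge0.
\end{equation}

\emph{Step 1: an overshooting profile.} Let $Z=1$ on $(-\infty,0]$, and let $Z$ solve the linear Volterra equation $\dot Z=-\kappa\,h_1*Z$ for $t>0$. We show that $Z$ reaches zero by a standard argument of oscillation theory \cite{gl}.

Suppose that $Z$ stays positive, so that it is nonincreasing. With $\gamma=\kappa\int_2^\infty h_1>0$, we have $\dot Z(t)\le-\gamma Z(t-2)$. Integrating over $[t,t+1]$ gives $Z(t)\ge\gamma Z(t-1)$. Hence $\omega=-\dot Z/Z$ has a finite lower limit $\mu\ge0$ at infinity. Fatou's lemma applied to
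\[
\omega(t)=\kappa\int_0^\infty h_1(s)\exp\Big(\int_{t-s}^t\omega\Big)\dd s
\]
gives $\mu\ge\kappa H(\mu)$, contradicting \eqref{eq:noroot}.

At the first zero of $Z$ we have $h_1*Z>0$. So at a slightly later time $t_1$, we have $Z(t_1)=-\delta\in(-1,0)$, with $h_1*Z>0$ on $(-\infty,t_1]$. Redefine $Z=-\delta$ after $t_1$, and put $Y=h_1*Z$. Then $Y$ is continuously differentiable and nonincreasing, $Y(t_1)>0$, $Y(t)\to-\delta$, and $\dot Y(t)<0$ for large $t$.

\emph{Step 2: a simple closed curve.} Choose $s_0>1$ such that $Y(s_0)<0$ and $\dot Y<0$ on $[s_0-1,\infty)$. Choose $s_1>s_0$ with $\int_0^{s_1-s_0}h_2>1/2$. The numbers $\sigma_l=(Y(s_l)+\delta)/(1+\delta)$, $l=0,1$, satisfy $0<\sigma_1<\sigma_0<1/2$. Fix $\sigma\in(\sigma_1,\sigma_0)$, and fix $\sigma'>0$ with $Y(s_1+1)+(1+\delta)\sigma'<Y(s_1)$.

For large $T$, let $J=[s_0,s_0+\sigma T]+T\mathbb Z$. Define $T$-periodic Lipschitz functions by
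\begin{align*}
z_1(t)&=Z(t)+(1+\delta)t/T,&&0\le t\le T,\\
\dot z_2&=(\sigma-\mathbf 1_J)/T,&&z_2(s_0)=0,
\end{align*}
and put $v_j=h_j*z_j$. We show that $(v_1,v_2)$ is a $C^1$ embedding of the circle $\mathbb R/T\mathbb Z$ when $T$ is large.

The formula for $z_1$ also holds on $[t_1-T,0]$. So, uniformly on $[0,T]$ as $T\to\infty$,
\begin{align*}
v_1(t)&=Y(t)+(1+\delta)t/T+o(1),\\
\dot v_1(t)&=(1+\delta)/T+\textstyle\sum_{l\ge0}\dot Y(t+lT).
\end{align*}
The terms of the sum are nonpositive, and its magnitude is at most $C\int_{t-t_1}^\infty h_1$. This is $o(1/T)$ for $t\ge\sigma'T$, because $h_1$ has finite mean. Thus $\dot v_1<0$ on $[s_0-1,s_1+1]$ and $\dot v_1>0$ on $[\sigma'T,T]$. Moreover, $v_1<v_1(s_1)$ on $[s_1+1,\sigma'T]$ and $v_1>v_1(s_0)$ on $[0,s_0-1]$.

There are therefore $s_2<s_3$ in $(\sigma'T,T)$ with $v_1(s_2)=v_1(s_1)$ and $v_1(s_3)=v_1(s_0)$. They satisfy $s_2/T\to\sigma_1$ and $s_3/T\to\sigma_0$. Next, $T\dot v_2=\sigma-h_2*\mathbf 1_J$. The convolution exceeds $1/2$ on $[s_1,s_2]$ and is $o(1)$ on $[s_3,s_0+T]$. The circle thus splits into four arcs:
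\begin{itemize}
\item on $[s_0,s_1]$, $\dot v_1<0$ and $v_1(s_1)\le v_1\le v_1(s_0)$;
\item on $(s_1,s_2)$, $\dot v_2<0$ and $v_1<v_1(s_1)$;
\item on $[s_2,s_3]$, $\dot v_1>0$ and $v_1(s_1)\le v_1\le v_1(s_0)$;
\item on $(s_3,s_0+T)$, $\dot v_2>0$ and $v_1>v_1(s_0)$.
\end{itemize}
Only the first and third arcs could have intersecting images. Since $z_2$ is bounded and $|\dot z_2|\le1/T$, we have $v_2=z_2+o(1)$ uniformly. On the first arc $z_2=o(1)$. On the third arc $z_2$ is convex, with endpoint values tending to $-(1-\sigma)\sigma_1<0$ and $-\sigma(1-\sigma_0)<0$. So these images are also disjoint, and the curve is an embedding.

For large $T$ we also have $(\lambda cb_1/a_1)v_1\ge\kappa Y$ on $[0,t_1]$, and $v_1\le v_1(s_0)<0$ on $J$. Fix such a $T$ and put $u_j=(b_j/a_j)v_j$. Then $\dot z_1+\lambda c[u_1]_+\ge(1+\delta)/T$ almost everywhere. Also, $\dot z_2=\sigma/T$ off $J$, while $-u_1$ has a positive lower bound on $J$. After multiplying $z_2$, and hence $u_2$, by a small positive number, there is $\gamma'>0$ such that
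\begin{equation}\label{eq:strict}
\dot z_j+\lambda c\,[u_j-u_{3-j}]_+\ge\gamma'\quad\text{a.e.},\quad j=1,2.
\end{equation}
Now mollify $z_1$ and $z_2$. This changes $(u_1,u_2)$ arbitrarily little in $C^1$, so it preserves the embedding, and it preserves \eqref{eq:strict} with a smaller $\gamma'$. We may thus assume that $z_1$ and $z_2$ are smooth.

\emph{Step 3: a trajectory of the game.} Since $n\ge3$ and $\sum_j\chi_j(M)<1$, there is $\bar x\in\mathbb X$ with $\bar x_j=\chi_j(M)$ for $j=1,2$ and $\bar x_j>\chi_j(M)$ for $j\ge3$. For small $\varepsilon>0$, set $x_j=\bar x_je^{\varepsilon z_j}$ for $j=1,2$ and $x_j=\bar x_j$ for $j\ge4$. Assign the remaining mass to task~3.

For $a>0$, the operator $\dd/\dd t+a$ is invertible from $T$-periodic $C^1$ functions to $T$-periodic continuous functions. The implicit function theorem therefore gives a $T$-periodic solution $q$ of \eqref{eq:game} near $\G(\bar x)\in(0,\qm)^n$, differentiable in $\varepsilon$. Its estimate $p=\nu*q$ satisfies
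\[
p_j=M-\varepsilon u_j+o(\varepsilon)\quad\text{in }C^1,\quad j=1,2,
\]
while $p_j\to g_j(\bar x_j)<M$ uniformly for $j\ge3$. For small $\varepsilon$, the curve $p$ is an embedding, $|\dot x_j|\le\lambda x_j/4$, and
\begin{equation}\label{eq:feasible}
\dot x_j+\lambda cx_j\Delta_j(p)>0\quad\text{for all $j$ and $t$}.
\end{equation}
For $j=1,2$ this follows from \eqref{eq:strict}. For $j\ge3$ it holds because $\dot x_j=O(\varepsilon)$ and $\Delta_j(p)$ stays away from zero. Fix such an $\varepsilon$.

\emph{Step 4: the rule.} Let $\V^S$ be the vector field of the rates $[p_i-p_j]_+$, and put $y=\dot x/\lambda-\varrho\V^S(p,x)$ and $c'=c-(n-1)\varrho$. By \eqref{eq:feasible}, we can choose $\varrho>0$ so small that $c'>0$, $(n-1)\varrho\qm\le1/2$, and along the curve
\[
[-y_j]_+/x_j\le B_j(p):=\min\{1/2,\ c'\Delta_j(p)\}.
\]
Define
\[
A_{ji}=\frac{[-y_j]_+[y_i]_+}{x_j\sum_l[y_l]_+},
\]
with $A_{ji}=0$ when $y=0$. Since $\sum_ly_l=0$, these rates have net flow $y$ and row sums $[-y_j]_+/x_j$. They are Lipschitz in $t$. Indeed, on the hyperplane $\sum_ly_l=0$ the quotient is positively homogeneous of degree one in $y$ and locally Lipschitz away from zero.

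A $C^1$ embedding of a circle has a Lipschitz inverse. So $A_{ji}$ is a Lipschitz function of $p$ on the curve. Extend it to a nonnegative Lipschitz function on $\mathbb R^n$, using McShane's theorem that real Lipschitz functions extend from any subset. For $i\ne j$, set
\[
\rho_{ji}(p)=\varrho[p_i-p_j]_++A_{ji}(p)\min\Big\{1,\frac{B_j(p)}{\sum_{l\ne j}A_{jl}(p)}\Big\},
\]
where the second term is zero if the denominator vanishes. Radial truncation of a vector is jointly Lipschitz in the vector and the radius, so $\rho$ is Lipschitz. It is direct, has gain at most $c$, and has row sums at most one on $\mathbb Q$.

Best strategies have no outflow, and they receive positive inflow from every inferior strategy in use. Hence $\rho$ is Nash stationary. On the curve the truncation is inactive, so $\lambda\V(p(t),x(t))=\dot x(t)$. Thus $(q,x)$ is a nonconstant periodic solution. \hfill$\blacksquare$

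\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}
We first show that $y\equiv x^*$ is the only solution $y:\mathbb R\to\mathbb X$ of
\begin{equation}\label{eq:reduced}
\dot y=\V(\G(y),y).
\end{equation}
The set $\mathbb E$ of points on such solutions is compact and contains $x^*$. Put $M=\max_{y\in\mathbb E}\max_ig_i(y_i)\ge\bar q$ and $I(y)=\{i:y_i\le\chi_i(M)\}$. Choose a solution for which $I=I(y(0))$ has the largest cardinality, so that $I\ne\emptyset$. By \eqref{eq:gain} and the Lipschitz continuity of $g_i$,
\[
\dot y_i\ge-c\big(M-g_i(y_i)\big)\ge-C[y_i-\chi_i(M)]_+.
\]
A coordinate above $\chi_i(M)$ therefore stays above it, and so $I(y(t))\supseteq I$ for $t\le0$.

If $I$ were proper, maximality and compactness would give $\G(y(t))\in\mathbb P$ for all $t\le0$, with some $M'<M$. Lemma~\ref{lem:absorb}, applied to the common estimate $\G(y(t))$, would give $y_j(0)=0$ for $j\notin I$. This contradicts $y_j(0)>\chi_j(M)$. So $I$ contains every task, which gives $\sum_i\chi_i(M)\ge1$ and $M=\bar q$. Every point of $\mathbb E$ then satisfies $y_i\ge x_i^*$ for all $i$. Hence $\mathbb E=\{x^*\}$.

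The rest is the usual limiting argument for asymptotic pseudotrajectories \cite{benaim}. In the time variable $\int_0^t\lambda$, equation \eqref{eq:xi} is \eqref{eq:reduced} with a perturbation of size at most $C(\epsilon+\|q-\G(x)\|_2)$.

In part 1, the perturbation tends to zero by Lemma~\ref{lem:track} and \eqref{eq:cons}. Given $t_m\to\infty$, the Arzel\`a--Ascoli theorem shows that a subsequence of the trajectories centered at $t_m$ converges to a solution of \eqref{eq:reduced} on $\mathbb R$. Hence $x(t)\to x^*$, and then $q(t)\to q^*$.

Suppose part 2 fails. Then there are rates $\lambda_m\to0$ and solutions whose upper limiting distance from $(q^*,x^*)$ exceeds some $\delta>0$. By Lemma~\ref{lem:track} and \eqref{eq:unif}, there are $\eta_m\to0$ and $T_m$ such that the $m$th solution has $\epsilon+\|q-\G(x)\|_2\le\eta_m$ after time $T_m$. Center it at a time $t_m\ge T_m+m/\lambda_m$ where its distance exceeds $\delta$. A subsequence converges to a solution $y$ of \eqref{eq:reduced} on $\mathbb R$ with $(\G(y(0)),y(0))\ne(q^*,x^*)$, which is impossible. \hfill$\blacksquare$

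\begin{thebibliography}{99}
\bibitem{sandholm} W.~H. Sandholm, \emph{Population Games and Evolutionary Dynamics}. MIT Press, 2010.
\bibitem{pzl} S.~Park, Y.~D. Zhong, and N.~E. Leonard, ``Multi-robot task allocation games in dynamically changing environments,'' in \emph{IEEE Int. Conf. Robotics and Automation}, 2021.
\bibitem{pb} S.~Park and J.~Barreiro-Gomez, ``Payoff mechanism design for coordination in multi-agent task allocation games,'' in \emph{IEEE Conf. Decision and Control}, 2023, arXiv:2306.02278.
\bibitem{park} S.~Park, ``Learning equilibrium with estimated payoffs in population games,'' in \emph{IEEE Conf. Decision and Control}, 2024, arXiv:2407.06328.
\bibitem{fox} M.~J. Fox and J.~S. Shamma, ``Population games, stable games, and passivity,'' \emph{Games}, vol.~4, 2013.
\bibitem{pms} S.~Park, N.~C. Martins, and J.~S. Shamma, ``From population games to payoff dynamics models: A passivity-based approach,'' in \emph{IEEE Conf. Decision and Control}, 2019.
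\bibitem{bezerra} S.~Park and L.~C.~D. Bezerra, ``Robust multi-agent decision-making in finite-population games,'' arXiv:2505.06200, 2025.
\bibitem{tuning} S.~Park, ``Tuning rate of strategy revision in population games,'' in \emph{American Control Conf.}, 2023, arXiv:2210.05472.
\bibitem{kld} S.~Park and N.~E. Leonard, ``Learning with delayed payoffs in population games using Kullback--Leibler divergence regularization,'' arXiv:2306.07535, 2023.
\bibitem{como} G.~Como, K.~Savla, D.~Acemoglu, M.~A. Dahleh, and E.~Frazzoli, ``Stability analysis of transportation networks with multiscale driver decisions,'' \emph{SIAM J. Control Optim.}, vol.~51, pp. 230--252, 2013.
\bibitem{fv} S.~Fischer and B.~V\"ocking, ``Adaptive routing with stale information,'' RWTH Aachen, Tech. Rep. AIB 2005-06, 2005.
\bibitem{gl} I.~Gy\H{o}ri and G.~Ladas, \emph{Oscillation Theory of Delay Differential Equations: With Applications}. Clarendon Press, 1991.
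\bibitem{philos} Ch.~G. Philos, ``Positive solutions of integrodifferential equations,'' \emph{J. Appl. Math. Stochastic Anal.}, vol.~6, pp. 55--68, 1993.
\bibitem{smith} M.~J. Smith, ``The stability of a dynamic model of traffic assignment: An application of a method of Lyapunov,'' \emph{Transportation Science}, vol.~18, 1984.
\bibitem{moreau} L.~Moreau, ``Stability of continuous-time distributed consensus algorithms,'' in \emph{IEEE Conf. Decision and Control}, 2004.
\bibitem{benaim} M.~Bena\"im, ``Dynamics of stochastic approximation algorithms,'' in \emph{S\'eminaire de Probabilit\'es XXXIII}. Springer, 1999.
\end{thebibliography}

\end{document}
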